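\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ep}{\epsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Time Range of Carleman-Fourier Linearization]{The Time Range of Carleman-Fourier Linearization: Gradient Systems and Kuramoto Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite sections of the Carleman-Fourier linearization are known to converge for a short time, and for all time under dissipativity conditions. We ask whether convergence must end for real oscillator networks, and when. For $\dot x=\omega+K\nabla V(x)$ with real data and a trigonometric polynomial $V$, in any dimension, we prove that either the section of order one is exact or the time range is finite. For fixed nonconstant $V$ and nonresonant $\omega$, the time range is asymptotic to an explicit multiple of $K^{-2}\ln(1/K)$ as $K\to0$. Both results apply to Kuramoto networks with symmetric weights. We also classify the scalar complex trigonometric systems whose convergence rate stays bounded in time.
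\end{abstract}

\maketitle

\section{Introduction}

Lifting a nonlinear dynamical system to a linear one is useful only as long as finite sections of the lifted system follow the original trajectory. In this paper, we study how long this is for the system
\begin{equation}\label{system}
\dot x=g(x)=g_0+\sum_{m\in S}g_me^{im\cdot x}\ \ {\rm with}\ \ x(0)=x_0\in\C^d,
\end{equation}
where $S\subset\Z^d\setminus\{0\}$ is finite and $g_m\in\C^d$. We write $a\cdot b=\sum_ja_jb_j$ without conjugation, $\|a\|=(a\cdot\bar a)^{1/2}$, and $|m|=\sum_j|m_j|$.

\medskip

The {\bf Carleman-Fourier linearization} of Chen, Motee and Sun \cite{CMS24,CMS25,MS25} lifts \eqref{system} to a block upper triangular system. Those papers prove exponential convergence of its finite sections on an explicit time interval. Convergence for all time is known for fields with nonnegative frequencies, when the entries of $g_0$ have positive imaginary parts and $e^{ix_0}$ is small \cite{CMS24,KMA25}. These are sufficient conditions. The case study in \cite{CMS25} solves the finite sections explicitly for $g(x)=a(1-e^{ix})$, and finds that the actual time range can be much longer than the guaranteed one, or even infinite. For classical Carleman linearization, divergence at large times is likewise derived from explicit formulas for the logistic equation in \cite{Zhu26}.

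\medskip

The case study suggests a question about the main application in \cite{CMS24,MS25}, where no solution formula is available: {\em what is the actual time range for a Kuramoto network, and can weak coupling make it infinite?} We treat the {\bf gradient systems} with constant drift,
\begin{equation}\label{gradient}
\dot x=\omega+K\nabla V(x),\qquad V(x)=\sum_{m\in S}V_me^{im\cdot x},
\end{equation}
where $\omega\in\R^d$, $K>0$ and $V_m\ne0$ for $m\in S$. The potential $V=\sum_{j<k}a_{jk}\cos(x_k-x_j)$ gives the {\bf Kuramoto network}
\begin{equation}\label{kuramoto}
\dot x_j=\omega_j+K\sum_{k=1}^da_{jk}\sin(x_k-x_j),\quad 1\le j\le d,
\end{equation}
where $[a_{jk}]$ is a nonzero real symmetric matrix with zero diagonal.

For real $V$ and $x_0$, we show in Theorem \ref{dichotomy.thm} that the time range is finite unless the section of order one is already exact. Outside this exceptional case, every sufficiently late interval of a given length contains a time of divergence. No assumption is made on resonances or on the size of $K$. For real nonconstant $V$ and nonresonant $\omega$, Theorem \ref{weak.thm} identifies the time range as $K\to0$. It is asymptotic to an explicit multiple of $K^{-2}\ln(1/K)$, whereas \cite[Theorem 4.1]{MS25} guarantees a range of order $K^{-1}$. To our knowledge, no upper bound for the time range of such networks was known.

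\medskip

A finite section is a Taylor polynomial of the solution in an auxiliary complex parameter. It is classical that secular terms spoil a perturbation expansion of {\em fixed} order at large times. However, they need not affect convergence as the order increases, see Remark \ref{example.rem}. Our main tool shows that for gradient systems they do. It is a bound for the velocity of solutions that are holomorphic in a disc of complex time, and the bound is {\bf independent} of the coefficients of the potential, see Lemma \ref{velocity.lem}.

\smallskip

The paper is arranged as follows. In Section \ref{rate.section}, we express the convergence rate through blow-up of a deformed system. Sections \ref{gradient.section} and \ref{weak.section} present the two theorems on gradient systems. In Section \ref{case.section}, we return to the scalar complex systems of \cite{CMS25} and determine when their convergence rate is bounded in time. The theorems are proved in the appendices.

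\section{Convergence Rate of the Finite-section Approximation}\label{rate.section}

In this section, we recall the linearization and define its time range.

For $m\in\Z^d$, let $m_+,m_-\in\Z_+^d$ be its positive and negative parts. The Carleman-Fourier linearization of \eqref{system} is the system
\begin{equation}\label{CF}
\dot y_\alpha=i\sum_{m\in S\cup\{0\}}\big((\alpha'-\alpha'')\cdot g_m\big)\,y_{\alpha+(m_+,m_-)},\qquad y_\alpha(0)=e^{i(\alpha'-\alpha'')\cdot x_0},
\end{equation}
indexed by nonzero $\alpha=(\alpha',\alpha'')\in\Z_+^{2d}$. Its {\bf finite-section approximation} of order $N$ keeps the equations with $|\alpha|\le N$ and replaces the other unknowns by zero. The first block ${\bf y}_{1,N}$, formed by the entries with $|\alpha|=1$, approximates
$$E(x)=[e^{ix_1},\ldots,e^{ix_d},e^{-ix_1},\ldots,e^{-ix_d}]^{\mathsf T}.$$
We define the {\bf convergence rates}
$$\rho(t)=\limsup_{N\to\infty}\|{\bf y}_{1,N+1}(t)-{\bf y}_{1,N}(t)\|^{1/N},\qquad \rho^*(T)=\sup_{0\le t\le T}\rho(t),$$
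and the {\bf time range}
$$T^*=\sup\{T\ge 0:\ \rho^*(T)<1\}.$$
If $\rho(t)>1$, then ${\bf y}_{1,N}(t)$ grows exponentially along a subsequence.

For $\ep\in\C$, let $x(t,\ep)$ be the solution of the {\bf deformed system}
\begin{equation}\label{deformed}
\dot x=g_0+\sum_{m\in S}\ep^{|m|}g_me^{im\cdot x}\ \ {\rm with}\ \ x(0)=x_0.
\end{equation}
The set of $\ep$ for which this solution exists on $[0,T]$ is open and contains $0$, and the solution is holomorphic in $\ep$ there. Let $r(T)\in(0,\infty]$ be the radius of the largest open disc about $0$ in that set, and expand
\begin{equation}\label{expansion}
x(t,\ep)=x_0+g_0t+\sum_{n\ge1}\theta_n(t)\ep^n,\qquad E(x(t,\ep))=\sum_{n\ge0}{\bf a}_n(t)\ep^n.
\end{equation}
The first identity below is familiar for Carleman linearization, see for instance \cite[Lemma 23]{Das26}. Power series are also used to bound truncation errors in \cite{FP17}.

\begin{lemma}\label{rate.lem}
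We have ${\bf y}_{1,N}=\sum_{n<N}{\bf a}_n$ and $\rho^*(T)=1/r(T)$. For $T<T^*$, the solution of \eqref{system} exists on $[0,T]$ and
$$\limsup_{N\to\infty}\ \max_{0\le t\le T}\|{\bf y}_{1,N}(t)-E(x(t))\|^{1/N}=\rho^*(T).$$
\end{lemma}

\begin{proof}
The functions $\ep^{|\alpha|}e^{i(\alpha'-\alpha'')\cdot x(t,\ep)}$ satisfy the differential equations in \eqref{CF}, and so do their Taylor polynomials of degree $N$ in $\ep$. These polynomials vanish for $|\alpha|>N$. For $|\alpha|\le N$ and $\ep=1$ they have the required initial values. This proves the first identity, and Cauchy's estimate gives $\rho^*(T)\le1/r(T)$.

Suppose that $r=r(T)<\infty$. For some $\ep_*$ with $|\ep_*|=r$, the solution has a maximal forward interval $[0,t_*)$ with $t_*\le T$. If $\rho(t_*)<1/r$, then $E(x(t_*,\ep))$, and hence $\Im x(t_*,\ep)$, is bounded for $|\ep|<r$. The field in \eqref{deformed} is bounded when $\ep$ and $\Im x$ are bounded. Therefore $\Im x(t,\ep)$ is bounded for $|\ep|<r$ and $t_*-h\le t\le t_*$, with some $h>0$. Letting $\ep\to\ep_*$, we see that $\dot x(t,\ep_*)$ is bounded as $t\uparrow t_*$, which contradicts maximality. Thus $\rho(t_*)=1/r$.

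The last assertion follows from Cauchy's estimate for the tail of the series, and from the fact that ${\bf a}_N$ is the difference of two consecutive errors.
\end{proof}

\section{Divergence for Gradient Systems}\label{gradient.section}

In this section, we consider \eqref{gradient} with arbitrary real frequencies and arbitrary coupling strength.

\begin{theorem}\label{dichotomy.thm}
Consider the system \eqref{gradient} with $V$ real-valued on $\R^d$ and $x_0\in\R^d$. If
\begin{equation}\label{free}
\sum_{m\in S,\ |m|=k}mV_me^{im\cdot(x_0+\omega t)}=0\quad\text{for all }k\ge1\text{ and }t\in\R,
\end{equation}
then $x(t)=x_0+\omega t$ and ${\bf y}_{1,N}=E(x)$ for all $N\ge1$. Otherwise $T^*<\infty$, and there is an integer $n\ge1$ such that
\begin{equation}\label{window}
\liminf_{T\to\infty}\Big(\frac{\ln T}{T}\Big)^{1/n}\sup_{T\le t\le T+\ell}\rho(t)>0\quad\text{for every }\ell>0.
\end{equation}
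\end{theorem}

The proof is given in Appendix \ref{dichotomy.app}.

In the Kuramoto network \eqref{kuramoto}, every frequency has $|m|=2$. Hence \eqref{free} says exactly that the trajectory is the uncoupled motion $x_0+\omega t$. Every other real trajectory has a finite time range, whether or not it synchronizes.

\begin{remark}\label{example.rem}
The gradient structure cannot be dropped. For $\dot x_1=0$, $\dot x_2=\cos x_1$ and $x_0=0$, the deformed solution $(0,\ep t)$ has a secular term, and no finite section is exact. Nevertheless $r(T)=\infty$ for all $T$, so that $T^*=\infty$.
\end{remark}

\section{Time Range under Weak Coupling}\label{weak.section}

In this section, we fix $\omega$, $V$ and $x_0$ in \eqref{gradient} and let $K\to0$. We assume that $V$ is real-valued and nonconstant, and that
\begin{equation}\label{nonresonant}
m\cdot\omega\ne0\quad\text{for every nonzero $m$ in the lattice generated by }S.
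\end{equation}
This holds for almost every $\omega$. No Diophantine condition is needed. Set
\begin{equation}\label{beta}
\beta(\ep)=-\sum_{m\in S}\frac{\|m\|^2|V_m|^2}{m\cdot\omega}\,\ep^{2|m|}\,m,\qquad B(s)=\max_{m\in S}\ \max_{|\ep|\le s}\Im\big(m\cdot\beta(\ep)\big).
\end{equation}
The polynomial $\beta$ is nonzero, since $\omega\cdot\beta(1)<0$. Its coefficients lie in the real span of $S$, so $m\cdot\beta$ is nonconstant for some $m\in S$. By the maximum principle, $B$ is a continuous increasing bijection of $[0,\infty)$.

\begin{theorem}\label{weak.thm}
Consider the system \eqref{gradient} with $V$ real-valued and nonconstant, $\omega$ satisfying \eqref{nonresonant}, and $x_0\in\C^d$. Write $T_K=K^{-2}\ln(1/K)$. Then
\begin{equation}\label{profile}
\lim_{K\to0}\rho^*(\tau T_K)=\frac1{B^{-1}(1/\tau)}\quad\text{for every }\tau>0,
\end{equation}
and consequently
\begin{equation}\label{range}
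\lim_{K\to0}\frac{K^2\,T^*}{\ln(1/K)}=\frac1{B(1)}.
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{weak.app}. The vector $K^2\beta(\ep)$ is the second-order frequency shift of the deformed system. For complex $\ep$, this shift makes some Fourier modes grow exponentially, and $T_K/B(1)$ is the time in which the fastest one grows from size $K$ to size one.

For the Kuramoto network \eqref{kuramoto} under \eqref{nonresonant}, we have $\beta_j(\ep)=b_j\ep^4$ and $B(s)=bs^4$, where
$$b_j=\sum_{k:\,a_{jk}\ne0}\frac{a_{jk}^2}{\omega_k-\omega_j}\ \ {\rm and}\ \ b=\max_{a_{jk}\ne0}|b_j-b_k|>0.$$
Therefore, for every initial state,
\begin{equation}\label{kuramoto.range}
T^*\sim\frac{\ln(1/K)}{bK^2}\quad\text{as }K\to0.
\end{equation}
We also obtain the growth of the rate for every {\bf fixed} coupling $K>0$, however large:
\begin{equation}\label{kuramoto.rate}
\rho^*(T)\sim\Big(\frac{2bK^2T}{\ln T}\Big)^{1/4}\quad\text{as }T\to\infty.
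\end{equation}
Indeed, the deformed network depends only on $K\ep^2$. By Lemma \ref{rate.lem}, the rates for two couplings $K$ and $\kappa$ satisfy $\rho^*_K=(K/\kappa)^{1/2}\rho^*_\kappa$. Choose $\kappa$ with $T_\kappa=T$, so that $\kappa^2\sim(\ln T)/(2T)$. Then $\rho_\kappa^*(T)\to b^{1/4}$ by \eqref{profile}, and \eqref{kuramoto.rate} follows.

\section{A Case Study of Scalar Complex Systems}\label{case.section}

In this section, we take $d=1$ and allow complex coefficients, as in \cite{CMS25}. Write
\begin{equation}\label{scalar}
g(x)=g_0+P(e^{ix})+Q(e^{-ix}),
\end{equation}
where $P$ and $Q$ are polynomials vanishing at the origin.

\begin{theorem}\label{scalar.thm}
Let $g$ in \eqref{scalar} be nonconstant and let $x_0\in\C$. The rate $\rho$ is bounded on $[0,\infty)$ if and only if one of the following holds:
\begin{itemize}
\item[(a)] $Q=0$, $g_0\ne0$ and $\Im g_0\ge0$;
\item[(b)] $P=0$, $g_0\ne0$ and $\Im g_0\le0$;
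\item[(c)] $g(x_0+x)=-g(x_0-x)$ for all $x$.
\end{itemize}
We have $T^*=\infty$ in case {\rm(a)} for large $\Im x_0$, in case {\rm(b)} for large $-\Im x_0$, and always in case {\rm(c)}.

If none of the three conditions holds, then $T^*<\infty$. In that situation \eqref{window} holds for some $n$ when $g_0$ is real, and $\liminf_{T\to\infty}e^{-|\Im g_0|T}\rho^*(T)>0$ when $g_0$ is not real.
\end{theorem}

The proof is given in Appendix \ref{scalar.app}.

\subsection{Comparison with the solvable example}
For $g(x)=a(1-e^{ix})$, the formulas in \cite[Section 5]{CMS25} give $\rho(t)=e^{-\Im x_0}|e^{iat}-1|$. This is bounded exactly when $\Im a\ge0$, in agreement with (a). Theorem \ref{scalar.thm} shows that the global convergence found there is fragile. After adding $\delta e^{-ix}$ to $g$, with any $\delta\ne0$, the time range is finite for every initial state.

\appendix

\section{A velocity bound in complex time}

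In this appendix, potentials may have complex coefficients. The proof of the first lemma combines the rescaling method of Zalcman and Brody \cite{Zalcman,Brody} with paths of bounded complexity, a device from quantitative Sard theory \cite{YC}.

\begin{lemma}\label{velocity.lem}
For each finite $S\subset\Z^d$ there is a constant $C_S$ with the following property. If $V$ has frequencies in $S$ and $x$ is a holomorphic solution of $\dot x=\omega+\nabla V(x)$ in the disc $|t|<h$, then
$$\|\dot x(0)\|\le C_S(\|\omega\|+1/h).$$
\end{lemma}

\begin{proof}
{\em Step 1: paths.} For $W=\sum_{m\in S}W_me^{im\cdot x}$, $v\in\C^d$, $\delta>0$ and $A>1$, consider the compact set
$$X=\Big\{z\in\C^d:\ A^{-1}\le|z_j|\le A\ \text{for all }j,\ \ \Big\|\sum_{m\in S}imW_mz^m-v\Big\|\le\delta\Big\}.$$
We claim that there is $J$, depending only on $S$, such that any two points in a connected component of $X$ are joined in $X$ by a chain of at most $J$ arcs of the following kind: every $z_j$ stays in one closed quadrant, and $|z_j|$ and $\arg z_j$ are monotone.

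The sets $X$ form a semialgebraic family with parameters $(W,v,\delta,A)$. By Hardt's triviality theorem and the triangulation theorem \cite[Chapter 9]{BCR}, the parameter space splits into finitely many semialgebraic pieces, over each of which the family is semialgebraically homeomorphic, fiber by fiber, to a product with a finite simplicial complex. Two points in a component of such a complex are joined by a bounded number of segments. The images of all these segments form finitely many semialgebraic families of arcs parametrized by $[0,1]$. By cell decomposition with parameters \cite[Chapter 3]{vdD}, each arc splits into a uniformly bounded number of pieces on which $\Re z_j$ and $\Im z_j$ do not change sign, and $|z_j|$ and $\Re z_j/|z_j|$ are monotone. This proves the claim.

{\em Step 2: rescaling.} After rescaling time, it suffices to bound $\|\dot x(0)\|$ when $h=2$ and $\|\omega\|\le1$. Suppose that there are solutions $x_n$, with data $\omega_n$ and $V^{(n)}$, such that $\|\dot x_n(0)\|\to\infty$. Let $t_n$ maximize $(1-|t|)\|\dot x_n(t)\|$ on the closed unit disc, and denote the maximum by $M_n$. Then $M_n\to\infty$ and $\mu_n=1/\|\dot x_n(t_n)\|\to0$. The functions
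$$\xi_n(s)=x_n(t_n+\mu_ns)-x_n(t_n)$$
satisfy $\|\dot\xi_n(0)\|=1$ and $\|\dot\xi_n(s)\|\le2$ for $|s|\le M_n/2$. By the theorems of Montel and Liouville, a subsequence converges locally uniformly to $sv$, for some $v\in\C^d$ with $\|v\|=1$.

The potentials $W^{(n)}=\mu_nV^{(n)}(x_n(t_n)+\cdot)$ have frequencies in $S$, and $\nabla W^{(n)}(\xi_n)=\dot\xi_n-\mu_n\omega_n\to v$ locally uniformly. Integration along $\xi_n$ gives
\begin{equation}\label{increment1}
W^{(n)}(\xi_n(s))-W^{(n)}(0)\longrightarrow v\cdot(sv)\quad\text{for every }s\in\C.
\end{equation}

{\em Step 3: a second evaluation of the increment.} Fix $s$ with $L=|s|\ge1$, and define $X$ by $W^{(n)}$, $v$, $\delta=1/L$ and $A=e^{2L}$. For large $n$, the curve $e^{i\xi_n(us)}$, $0\le u\le1$, lies in $X$, where exponentials are taken entrywise. Join its endpoints by a path from Step 1, and write this path as $e^{i\eta}$ with $\eta$ starting at $0$.

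Each $\Re\eta_j$ has variation at most $J\pi/2$, and each $\Im\eta_j$ has variation at most $4JL$. Thus $\eta$ has length $O(L)$. Its endpoint is congruent to $\xi_n(s)$ modulo $2\pi\Z^d$ and equals $i\Im\xi_n(s)+O(1)$. Since $W^{(n)}$ is periodic and $\|\nabla W^{(n)}-v\|\le1/L$ along $\eta$, we get
\begin{equation}\label{increment2}
W^{(n)}(\xi_n(s))-W^{(n)}(0)=\int\nabla W^{(n)}(\eta)\cdot d\eta=iv\cdot\Im\xi_n(s)+O(1).
\end{equation}
All implied constants depend only on $S$. By \eqref{increment1} and \eqref{increment2}, $v\cdot\Re(sv)$ is bounded for $|s|\ge1$. Taking $s=L$ and $s=iL$ with $L\to\infty$ gives $v\cdot\Re v=v\cdot\Im v=0$. Hence $v\cdot\bar v=0$, a contradiction.
\end{proof}

Next we show that convergence on a real interval provides the complex disc needed in Lemma \ref{velocity.lem}.

\begin{lemma}\label{apriori.lem}
Fix $\omega\in\R^d$, $V$, $x_0\in\C^d$, $R>0$ and $q\in(0,1)$. There is a constant $C$ such that the following holds for \eqref{gradient} whenever $0<K\le1$, $0<r\le R$ and $0<\ell\le t_0$. If $\rho\le1/r$ on $I=[t_0-\ell,t_0+\ell]$, then for $|\ep|<qr$ the series below converges and
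$$\Big\|\sum_{n\ge1}\dot\theta_n(t_0)\ep^n\Big\|\le C\Lambda,\quad\text{where }\Lambda=1+\frac{\ln(2+t_0)}{\ell}.$$
\end{lemma}

\begin{proof}
All constants in this proof are independent of $K,r,\ell,t_0$ and $n$. The section of order $N$ has the eigenvalues $i(\alpha'-\alpha'')\cdot\omega$ with $|\alpha|\le N$. So ${\bf a}_n$ is entire, of exponential type at most $(n+1)\|\omega\|$, and of polynomial growth on $\R$.

Choose $C_0\ge1$ such that the deformed field differs from $\omega$ by at most $C_0|\ep|$ when $|\ep|\le1$ and $\|\Im(x-x_0)\|\le1$. For real $t$ and $|\ep|\le(C_0(1+|t|))^{-1}$, the solution then exists between $0$ and $t$, and $\|x(t,\ep)-x_0-\omega t\|\le1$. Fix an index $j$, and let $a_n$ be the $j$-th component of ${\bf a}_n$. By Cauchy's estimate, the subharmonic functions $u_n=n^{-1}\ln(r^n|a_n|)$, $n\ge1$, satisfy
\begin{equation}\label{realbound}
u_n(t)\le C_1\ln(2+|t|),\quad t\in\R.
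\end{equation}
The Poisson inequality for functions of exponential type \cite[Chapter 6]{Boas} gives
$$u_n(t)\le2\|\omega\|\,|\Im t|+\frac{|\Im t|}{\pi}\int_\R\frac{u_n^+(s)}{|s-t|^2}\,ds,\quad t\notin\R.$$
In particular, the $u_n$ are locally uniformly bounded above in $\C$.

By hypothesis, $u_n^+\to0$ pointwise on $I$. We use dominated convergence on $I$ and \eqref{realbound} outside $I$. For $|t-t_0|\le\ell/2$, real or not, this gives
$$\limsup_{n\to\infty}u_n(t)\le|\Im t|\Big(2\|\omega\|+\frac{4C_1}{\pi}\int_{|s|>\ell}\frac{\ln(2+t_0+|s|)}{s^2}\,ds\Big)\le C_2\Lambda|\Im t|.$$
Set $h=\Lambda^{-1}\min\big((\ln2)/2,\ C_2^{-1}\ln(1/q)\big)$. Then $h\le\ell/2$, and $\limsup_nu_n\le\ln(1/q)$ in the disc $|t-t_0|<h$. By Hartogs' lemma \cite[Theorem 1.6.13]{Hormander}, this upper limit is uniform on compact subsets. Therefore $\sum_n{\bf a}_n(t)\ep^n$ is holomorphic in the bidisc $|t-t_0|<h$, $|\ep|<qr$.

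Write the sum as $(z,z^-)$. Then $z_jz_j^-=1$, and $z$ satisfies the differential equation for $e^{ix(t,\ep)}$, because both relations hold as power series in $\ep$ with entire coefficients. Hence $z=e^{i\xi}$, where $\xi$ is holomorphic in the bidisc and solves the differential equation in \eqref{deformed}. Moreover, $\dot\xi=\omega+\sum_n\dot\theta_n\ep^n$. For each $\ep$, the deformed system is a gradient system with frequencies in $S$, and Lemma \ref{velocity.lem} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{dichotomy.thm}}\label{dichotomy.app}

In this appendix, we absorb $K$ into $V$. Let $\cT$ be the ring of finite sums $\sum_\nu c_\nu e^{i\nu t}$ with real $\nu$, and call $c_0$ the mean of such a sum. The functions $t^ke^{i\nu t}$ are linearly independent, so $\cT[t]$ is a polynomial ring over $\cT$. The series $\theta=\sum_n\theta_n\ep^n$ satisfies
\begin{equation}\label{theta}
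\dot\theta=\sum_{m\in S}im\,\ep^{|m|}V_me^{im\cdot(x_0+\omega t+\theta)},\qquad\theta|_{t=0}=0.
\end{equation}
By induction, $\theta_n\in\cT[t]^d$. We first show that a single secular term forces divergence.

\begin{lemma}\label{secular.lem}
Let $\omega\in\R^d$, and let $V$ and $x_0$ be complex. If $\theta_k\notin\cT^d$ for some $k$, then \eqref{window} holds for some $n$.
\end{lemma}

\begin{proof}
We claim that $\dot\theta_n\notin\cT^d$ for some $n$. Otherwise $\theta=t\Omega+\psi$, with formal series $\Omega=\sum_n\Omega_n\ep^n\in\ep\,\C^d[[\ep]]$ and $\psi\in\ep\,\cT^d[[\ep]]$. Grouping the terms in \eqref{theta} by the series $\lambda=m\cdot\Omega$ gives
$$\dot\theta=\sum_\lambda e^{i\lambda t}D_\lambda,\qquad D_\lambda=\sum_{m\cdot\Omega=\lambda}im\,\ep^{|m|}V_me^{im\cdot(x_0+\omega t+\psi)}\in\cT^d[[\ep]].$$
Comparing coefficients of $t^k$ yields $\sum_{\lambda\ne0}\lambda^kD_\lambda=0$ for all $k\ge1$. The Vandermonde determinant is a nonzero element of $\C[[\ep]]$, so $D_\lambda=0$ for $\lambda\ne0$. Thus $\dot\theta=D_0$. Taking means, we find that each $\Omega_n$ is a linear combination of real vectors $m$ with $m\cdot\Omega_n=0$. Hence $\bar\Omega_n\cdot\Omega_n=0$ and $\theta=\psi$, contrary to the hypothesis. This proves the claim.

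For this $n$, write $\dot\theta_n(t)=t^kp(t)+O(t^{k-1})$ as $t\to\infty$, with $k\ge1$ and $0\ne p\in\cT^d$. Fix $\ell>0$. Translation preserves the norms of the coefficients of $p$, and distinct exponentials are linearly independent on any interval. So the maximum of $\|p\|$ over an interval of length $\ell/3$ has a positive lower bound that does not depend on the interval. For large $T$, we can therefore select $t_0\in[T+\ell/3,T+2\ell/3]$ with $\|\dot\theta_n(t_0)\|\ge cT$.

Apply Lemma \ref{apriori.lem} with half-length $\ell/3$, $R=1$, $q=1/2$ and $1/r=\max(1,\sup_{[T,T+\ell]}\rho)$. Cauchy's estimate gives $cT\le C(2/r)^n\ln T$, with $c,C>0$ independent of $T$. This proves \eqref{window}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy.thm}]
By \eqref{theta}, condition \eqref{free} is equivalent to $\theta=0$, and then Lemma \ref{rate.lem} shows that every section is exact. By Lemma \ref{secular.lem}, it remains to prove that $\theta=0$ whenever all $\theta_n$ belong to $\cT^d$.

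In that case, the series $U=\sum_m\ep^{|m|}V_me^{im\cdot(x_0+\omega t+\theta)}$ belongs to $\cT[[\ep]]$, and \eqref{theta} gives
$$\dot U=\omega\cdot\dot\theta+\dot\theta\cdot\dot\theta.$$
Derivatives of elements of $\cT$ have mean zero, so $\dot\theta\cdot\dot\theta$ has mean zero. If $\theta_n$ were the first nonzero coefficient, then $\dot\theta_n\cdot\dot\theta_n$ would have mean zero. As $V$ and $x_0$ are real, $\dot\theta_n$ is real, and Parseval's identity gives $\dot\theta_n=0$. Since $\theta_n(0)=0$, this is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{weak.thm}}\label{weak.app}

In this appendix, we work with the modes $w_m=K\ep^{|m|}V_me^{im\cdot x(t,\ep)}$, $m\in S=-S$, and write $w=[w_m]_{m\in S}$. They satisfy
\begin{equation}\label{modes}
\dot x=\omega+\sum_{m\in S}imw_m,\qquad\dot w_m=w_m\Big(im\cdot\omega-\sum_{n\in S}(m\cdot n)w_n\Big).
\end{equation}
The next lemma is a form of higher-order averaging \cite{SVM}.

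\begin{lemma}\label{averaging.lem}
Fix $s,\tau,\eta>0$. Suppose that $|\ep|\le s$, $t_1\le\tau T_K$, and the solution exists and satisfies $\|w\|\le K^\eta$ on $[0,t_1]$. Then
\begin{equation}\label{modesize}
|w_m(t)|=K|\ep|^{|m|}\,|V_me^{im\cdot x_0}|\exp\big(-K^2t\,\Im(m\cdot\beta(\ep))+o(1)\big)
\end{equation}
for $0\le t\le t_1$, where $o(1)\to0$ as $K\to0$, uniformly in $\ep$, $t$ and $t_1$.
\end{lemma}

\begin{proof}
Consider a monomial $u=w_{m_1}\cdots w_{m_j}$ and put $\mu=m_1+\cdots+m_j$. If $\mu=0$, then $u$ is constant in time and of size $O(K^j)$. Otherwise, \eqref{nonresonant} and \eqref{modes} give
$$u=\frac1{i\mu\cdot\omega}\Big(\dot u+\sum_{n\in S}(\mu\cdot n)\,uw_n\Big).$$
Fix an integer $L\ge\max(3,3/\eta)$. In the formula for $\dot x$, apply this identity successively to the monomials with $\mu\ne0$ of degrees $1,\ldots,L-1$. The constant terms of degree two add up to
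$$-\sum_{m\in S}\frac{\|m\|^2}{m\cdot\omega}\,w_mw_{-m}\,m=K^2\beta(\ep).$$
We obtain
$$\dot x=\omega+K^2\beta(\ep)+O(K^3)+\frac{d}{dt}\Phi(w)+\Psi(w),$$
where $\Phi$ and $\Psi$ are polynomials independent of $K$ and $\ep$, $\Phi(0)=0$, and $\Psi$ is homogeneous of degree $L$. Hence
$$x(t,\ep)=x_0+\omega t+K^2\beta(\ep)t+O(K^\eta+K^3T_K),$$
and \eqref{modesize} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak.thm}]
By Lemma \ref{rate.lem}, \eqref{profile} means that $r(\tau T_K)\to B^{-1}(1/\tau)$.

{\em Lower bound.} Let $s>0$ and $\tau B(s)<1$, and choose $0<\eta<1-\tau B(s)$. Let $|\ep|\le s$ and let $K$ be small. Initially $\|w\|=O(K)$. As long as $\|w\|\le K^\eta$ and $t\le\tau T_K$, Lemma \ref{averaging.lem} improves the bound to $\|w\|\le CK^{1-\tau B(s)}\le K^\eta/2$. The solution can be continued while $w$ is bounded. Therefore $r(\tau T_K)\ge s$, and
\begin{equation}\label{small}
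\|\dot x(t,\ep)-\omega\|\le CK^\eta\quad\text{for }|\ep|\le s,\ \ 0\le t\le\tau T_K.
\end{equation}

{\em Upper bound.} Let $\tau B(s)>1$, and suppose that $r(\tau T_K)\ge s$ along a sequence $K\to0$. Choose $0<s_0<s_1<s_2<s$ and $\delta>0$ with
$$\tau B(s_0)<1,\qquad\delta B(s)<1,\qquad(\tau-2\delta)B(s_1)>1.$$
Let $\delta T_K\le t_0\le(\tau-\delta)T_K$. We apply Lemma \ref{apriori.lem} with $r=s$, $\ell=\delta T_K$ and a fixed $q\in(s_2/s,1)$. Here $\Lambda$ is bounded as $K\to0$, so $\|\dot x(t_0,\ep)-\omega\|\le C$ for $|\ep|\le s_2$. For $|\ep|\le s_0$, the same quantity is bounded by a positive power of $K$, by \eqref{small} for the pair $(s_0,\tau)$. Hadamard's three circles theorem then bounds it by a positive power of $K$ for $|\ep|\le s_1$. The interval $[0,\delta T_K]$ is covered by \eqref{small} for the pair $(s,\delta)$. Thus, for some $\gamma>0$ and all small $K$ in the sequence,
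\begin{equation}\label{small2}
\|\dot x(t,\ep)-\omega\|\le K^\gamma\quad\text{for }|\ep|\le s_1,\ \ 0\le t\le(\tau-\delta)T_K.
\end{equation}

We now pass from the velocity to the individual modes. For $0\le t\le(\tau-2\delta)T_K$ and $0\le u\le1$, \eqref{small2} gives $w_m(t+u)=w_m(t)e^{i(m\cdot\omega)u}(1+O(K^\gamma))$. Inserting this in \eqref{modes} and using \eqref{small2} again, we get
$$\max_{0\le u\le1}\Big\|\sum_{m\in S}m\,w_m(t)e^{i(m\cdot\omega)u}\Big\|\le CK^\gamma(1+\|w(t)\|).$$
The numbers $m\cdot\omega$, $m\in S$, are distinct by \eqref{nonresonant}, so the left side is at least $c\|w(t)\|$ for a fixed $c>0$. Hence $\|w(t)\|\le K^{\gamma/2}$ for small $K$, and Lemma \ref{averaging.lem} applies up to $t_1=(\tau-2\delta)T_K$.

Select $m\in S$ and $|\ep|=s_1$ with $-\Im(m\cdot\beta(\ep))=B(s_1)$. Then \eqref{modesize} gives $|w_m(t_1)|\ge cK^{1-(\tau-2\delta)B(s_1)}\to\infty$, a contradiction. This proves \eqref{profile}.

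The limit in \eqref{profile} is less than one for $\tau<1/B(1)$ and greater than one for $\tau>1/B(1)$. Since $\rho^*$ is nondecreasing, \eqref{range} follows.
\end{proof}

\section{Proof of Theorem \ref{scalar.thm}}\label{scalar.app}

The substitution $x\mapsto-x$ replaces $(g_0,P,Q)$ by $(-g_0,-Q,-P)$ and preserves $\rho$. In particular, it exchanges (a) and (b).

In case (a), $w=\ep e^{ix}$ solves $\dot w=iw(g_0+P(w))$. Near the origin, the coordinate
$$\zeta=w\exp\int_0^w\Big(\frac{g_0}{g_0+P(u)}-1\Big)\frac{du}u$$
satisfies $\dot\zeta=ig_0\zeta$, so $|\zeta|$ does not increase. Hence $r(T)\ge ce^{\Im x_0}$ for all $T$, with $c>0$ depending only on $g$.

Condition (c) says that $g_0=0$ and $g_ke^{ikx_0}+g_{-k}e^{-ikx_0}=0$ for all $k\ge1$. Then $x_0$ is an equilibrium of every deformed system, and $\rho=0$.

Now assume that (a), (b) and (c) all fail. When $g_0$ is real, the system has the form \eqref{gradient} with a complex potential, and Lemma \ref{secular.lem} is available. Up to the symmetry above, there are three cases.

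\smallskip

{\em Case 1: $g_0=0$.} Let $k$ be the least index with $c_k=g_ke^{ikx_0}+g_{-k}e^{-ikx_0}\ne0$. Then $\theta_k=c_kt$ by \eqref{theta}, and Lemma \ref{secular.lem} applies.

\smallskip

{\em Case 2: $g_0\in\R\setminus\{0\}$, $P\ne0$ and $Q\ne0$.} Put $F(z,\ep)=g_0+P(\ep z)+Q(\ep/z)$. As power series in $\ep$,
$$\frac1{F(e^{ix},\ep)}=I(\ep)+\partial_xH(x,\ep),\qquad I(\ep)=\frac1{2\pi i}\oint_{|z|=1}\frac{dz}{zF(z,\ep)},$$
where the coefficients of $H$ are trigonometric polynomials. Integrating $\dot x/F(e^{ix},\ep)=1$ gives
$$t=I(\ep)(g_0t+\theta)+H(x_0+g_0t+\theta,\ep)-H(x_0,\ep).$$
If all $\theta_n$ belonged to $\cT$, the coefficients of $t$ would give $I\equiv1/g_0$. We exclude this by continuing residues to infinity, an idea taken from the one-variable argument of Duistermaat and van der Kallen \cite{DvdK}.

Let $p=\deg P$ and $q=\deg Q$. As $\ep\to+\infty$,
$$\ep^{-2pq/(p+q)}F\big(\ep^{(q-p)/(p+q)}\zeta,\ep\big)\longrightarrow g_p\zeta^p+g_{-q}\zeta^{-q}$$
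coefficientwise, and the limit has $p+q$ simple nonzero roots. So for large $\ep>0$, all $p+q$ roots $z_j$ of $F(\cdot,\ep)$ are simple, and the residues $1/(z_j\partial_zF(z_j,\ep))$ tend to zero. In particular, the discriminant of $z^qF$ is a nonzero polynomial in $\ep$.

For small $\ep\ne0$, the integrand of $I$ is regular at $z=0$, so $I(\ep)$ is the sum of some of these residues. Continue this sum analytically along a path that avoids $0$ and the zeros of the discriminant and ends along the positive real axis. The sum tends to zero, so it is not identically $1/g_0$. Therefore Lemma \ref{secular.lem} applies.

\smallskip

{\em Case 3: $\Im g_0>0$ and $Q\ne0$.} For $\ep\ne0$, the function $v=\ep e^{-ix(t,\ep)}$ solves
$$\dot v=-iv\big(g_0+Q(v)+P(\ep^2/v)\big).$$
Let $v_0$ be a root of $g_0+Q$, which is necessarily nonzero. By Puiseux's theorem, there are $k\ge1$ and a holomorphic germ $v_*(\sigma)$ with $v_*(0)=v_0$ that is an equilibrium for $\ep=\sigma^k$. Choose $r_0>0$ such that $v_*$ is holomorphic and $|v_*(\sigma)|>|\sigma^ke^{-ix_0}|$ for $|\sigma|^k<r_0$. With $r=\min(r(T),r_0)$, the function
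$$f(\sigma)=\frac{\sigma^ke^{-ix(T,\sigma^k)}}{v_*(\sigma)}=\frac{e^{-i(x_0+g_0T)}}{v_0}\,\sigma^k+\cdots$$
is holomorphic for $|\sigma|^k<r$ and vanishes only at the origin. It omits the value $1$, since a solution that does not start at an equilibrium cannot reach it.

We use a theorem of Hurwitz and Nehari \cite{Nehari}. A holomorphic function on the unit disc that omits $1$ and vanishes exactly at the origin has the form $\lambda\circ\varphi$, where $\lambda(z)=16z+\cdots$ is the modular function and $\varphi$ is a holomorphic self-map of the disc fixing $0$. Its first nonzero Taylor coefficient thus has modulus at most $16$. Applied to $f(r^{1/k}\sigma)$, this gives
$$\min(r(T),r_0)\le16\,|v_0|\,e^{-\Im x_0-T\,\Im g_0}.$$
For large $T$ the minimum equals $r(T)$, and Lemma \ref{rate.lem} completes the proof. \qed

\end{document}
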